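\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rm}{R_{\mathrm{m}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Value Function Error Bounds\\
for Probabilistic Adaptive State Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent with few weights can spend them on the states it
visits most. Barker and Ras built an algorithm, PASA, on this idea. Their main
theorem bounds three measures of value function error when PASA is combined with
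SARSA under a fixed policy. In this article we: (a) give a short, self-contained
proof, in which one running average of the observed transitions controls both
algorithms and one step size suffices; (b) show by counterexamples that the
printed statement needs repair in two hypotheses and one coefficient; and (c)
obtain, under the repaired hypotheses, both Bellman error bounds with their
original constants, together with a mean squared error bound which has two fewer
terms and in which the repaired coefficient is optimal.
\end{abstract}

\section{Introduction}

State aggregation makes reinforcement learning affordable by letting all the
states in a cell share one estimate of the value function (VF). Its accuracy
depends on the cells, and good cells are seldom known beforehand. The
Probabilistic Adaptive State Aggregation (PASA) algorithm of \citet{BR} learns
them by repeatedly halving whichever cell appears to be visited most. The main
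theorem of that paper says that if a small set of states $\I$ takes up most of
the agent's time, and the agent rarely leaves it, then SARSA run on PASA's cells
eventually has small error.\footnote{We mean the first theorem of Section 3.3 in
the arXiv version of \citet{BR}. ``Printed'' always refers to that version. We
have not compared it with the wording of the journal version.}

The original proof applies a weak convergence theorem for stochastic
approximation to each of PASA's frequency estimates in turn, with a separate step
size for each, and then to SARSA. It bounds the error of the limit by expanding
over trajectories. The proof given here needs none of these steps. Its only
outside tools are the ergodic theorem for finite Markov chains and the
contraction mapping theorem.

The theorem is not true exactly as printed, so what we prove is a repaired
statement. There are three repairs, and for each we give an instance on which
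the printed claim fails under every choice of step sizes and threshold.
\begin{enumerate}
\item The condition on the number of cells has to count the splits available to
PASA, which are fewer than the cells.
\item The Bellman error bounds cannot cover an action which is never taken at a
state of $\I$. If they cover an untaken action elsewhere, the initial weights
have to be restricted.
\item One coefficient in the mean squared error bound has to be doubled. We show
that two other terms of that bound can be deleted. The resulting bound implies
the printed one whenever the discount factor is at most $0.9$.
\end{enumerate}

\subsection{Article overview}

The remainder of this section reviews earlier work, fixes notation and explains
the idea. Section~\ref{alg} defines the algorithm. The whole proof is in
Sections~\ref{noise} to~\ref{error}, and the main result is Theorem~\ref{main}.
Section~\ref{examples} and Appendix~\ref{corridor} contain the counterexamples,
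which the proof does not use.

\subsection{Related works}

We know of no proof of the theorem other than that of \citet{BR}, which develops
a sketch in \citet{BRshort}. From it we keep the overall plan: settle the splits
one at a time, isolate the states of $\I$, let SARSA settle, and score $\I$ and
its complement separately. We use none of its results.

Two further lines of work supply our techniques. The first is the pathwise study
of stochastic approximation. \citet{WCK} showed that convergence of such an
algorithm is equivalent to convergence of a weighted average of its noise. Our
running average is a constant step size version of theirs, and subtracting it
from the iterate is an instance of the perturbed state method \citep{KY}. The
point particular to PASA is that the same average also reproduces all of its
frequency estimates. Short analyses of temporal difference learning with a
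constant step size are available \citep{SY,Mitra}, but they assume fixed features
and an irreducible aperiodic chain, and we have neither.

The second line concerns the limit of temporal difference learning. Under state
aggregation this is the fixed point of a maximum norm contraction
\citep{SJJ,TVR96}. Its error is classically estimated by orthogonal projection in
the stationary norm \citep{TVR97,TVR99}. Our mean squared error bound is that
argument with one added cancellation.

\subsection{Formal framework}

There are $S$ states and $A$ actions. The transition function $P$ and the policy
$\pi$ are fixed, and $\gamma\in[0,1)$ is the discount factor. We write $z=(s,a)$
for a state-action pair, $z^{(t)}$ for the pair at iteration $t\ge1$, and
$y^{(t)}=(z^{(t)},z^{(t+1)})$ for the transition made then. Given the trajectory
of pairs, the rewards $R^{(t)}$ are independent, and $R^{(t)}$ is distributed as
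a bounded random variable $R(z^{(t)})$. Put
\[
r(z)=\E R(z),\qquad \Rm=\max_z|r(z)|,\qquad \delta_R=\max_z\Var R(z),\qquad
V=\frac{\Rm}{1-\gamma}.
\]

Like \citet{BR}, we assume that the long-run frequency $\psi(s)$ of each state
does not depend on the starting state. Thus the chain has one recurrent class,
though it may be periodic and may have transient states. Let
\[
\mu(z)=\psi(s)\pi(a|s),\qquad \mu(z,z')=\mu(z)P(s'|z)\pi(a'|s').
\]
Both marginals of $\mu(z,z')$ are equal to $\mu(z)$. The ergodic theorem
\citep[Section 1.10]{Norris} states that, from any start, the empirical
distribution of $y^{(1)},\dots,y^{(m)}$ tends almost surely to $\mu$. Write
$\one_y$ for the point mass at $y$. By bounded convergence,
\begin{equation}\label{ergodic}
\alpha_m:=\max_z\,\E\Big(\Big\|\frac1m\sum_{t=1}^m\one_{y^{(t)}}-\mu\Big\|_1
\;\Big|\;z^{(1)}=z\Big)\longrightarrow0\qquad(m\to\infty).
\end{equation}

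\subsection{Scoring functions}

Let $z'$ denote the random successor of $z$, and let
$T^\pi f(z)=r(z)+\gamma\E(f(z')\,|\,z)$. The true VF is the function $Q$ with
$T^\pi Q=Q$, and it satisfies $|Q|\le V$. Let $w(z)=\psi(s)\tilde w(s,a)$, where
$\tilde w\ge0$ and $\sum_a\tilde w(s,a)\le1$ for each $s$. An estimate $f$ of $Q$
has the three scores
\begin{align}
\MSE(f)&=\sum_z\mu(z)\big(Q(z)-f(z)\big)^2,\qquad
L(f)=\sum_zw(z)\big(T^\pi f(z)-f(z)\big)^2,\notag\\
\tilde L(f)&=\sum_zw(z)\,\E\Big(\big(R(z)+\gamma f(z')-f(z)\big)^2\,\Big|\,z\Big)\notag\\
&=L(f)+\sum_zw(z)\Big(\Var R(z)+\gamma^2\Var\big(f(z')\,|\,z\big)\Big).\label{Ltilde}
\end{align}

\subsection{A motivating discussion}

The apparent difficulty is that the sets whose frequencies PASA estimates depend
on its earlier estimates. We avoid it by imagining an observer who keeps an
exponentially weighted frequency for \emph{every} transition. This record is
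unaffected by the algorithm, so it is easy to show that it stays near $\mu$ over
a long window. On that event the rest of the analysis is deterministic. PASA's
estimates approach sums of the observer's frequencies at a geometric rate. SARSA,
after a small correction computed from the same frequencies, follows a
contraction. Randomness in the rewards can be removed separately, because PASA
never sees a reward.

\section{The PASA algorithm}\label{alg}

All step sizes lie in $(0,1]$.

\subsection{SARSA with state aggregation}

The states are partitioned into cells labelled $1,\dots,X$, and there is one
weight for each label and action. For $z=(s,a)$, let $[z]$ be the index formed by
the current label of $s$ and the action $a$. The VF estimate is
$\hat Q^{(t)}(z)=\theta^{(t)}_{[z]}$. At iteration $t$, with $(z,z')=y^{(t)}$,
SARSA changes a single weight:
\begin{equation}\label{sarsa}
\theta^{(t+1)}_{[z]}=(1-\eta)\theta^{(t)}_{[z]}
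+\eta\big(R^{(t)}+\gamma\theta^{(t)}_{[z']}\big).
\end{equation}
When the partition changes, the weights stay with their labels. We put
$W=\max\{V,\|\theta^{(1)}\|_\infty\}$.

\subsection{Details of the algorithm}

The states are arranged in a fixed order. To \emph{halve} an interval of $m$
states is to cut it into a lower part of size $\lfloor m/2\rfloor$ and an upper
part of size $\lceil m/2\rceil$. A set is \emph{splittable} if it has at least
two states.

PASA is given a partition $\Xi_0$ into $X_0<X$ intervals, the \emph{base cells}.
It stores a vector $\rho$ of $n=X-X_0$ labels. For $1\le k\le n$, the partition
$\Xi_k$ comes from $\Xi_{k-1}$ by halving the cell labelled $\rho_k$. The lower
part keeps that label and the upper part receives the label $X_0+k$. SARSA uses
$\Xi_n$. The initial $\rho$ halves only splittable cells.\footnote{Later an entry
of $\rho$ may point to a cell which is not splittable. Halving then creates an
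empty cell, which does no harm below.}

Let $\bar{\mathcal X}_j$ be the set which bears the label $j$ when that label
first appears in $\Xi_0,\dots,\Xi_n$. Starting from zero, PASA updates at every
iteration
\begin{equation}\label{ubar}
\bar u_j^{(t+1)}=(1-\varsigma)\bar u_j^{(t)}
+\varsigma I_{\{s^{(t)}\in\bar{\mathcal X}_j\}}\qquad(1\le j\le X).
\end{equation}
Once every $\nu$ iterations it then makes a \emph{sweep}, revising
$\rho_1,\dots,\rho_n$ in that order. Cell $j$ of $\Xi_{k-1}$ is
$\bar{\mathcal X}_j$ with the disjoint sets $\bar{\mathcal X}_{X_0+i}$ ($i<k$,
$\rho_i=j$) removed, so at stage $k$ its frequency is estimated by
\[
u_j=\bar u_j-\sum_{i<k:\,\rho_i=j}\bar u_{X_0+i}.
\]
Let $j^*$ be the lowest label maximising $u_j$ among the splittable cells of
$\Xi_{k-1}$. Given a threshold $\vartheta>0$, PASA replaces $\rho_k$ by $j^*$ if
\begin{equation}\label{rule}
u_{j^*}-u_{\rho_k}I_{\{\text{cell $\rho_k$ is splittable}\}}>\vartheta.
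\end{equation}
Otherwise, or if no cell is splittable, $\rho_k$ is kept. The combination of PASA
and SARSA is called SARSA-P.

\section{Theoretical analysis}

\citet{BR} allow a different $\varsigma$ for each $j$. In
Sections~\ref{noise} to~\ref{error} we take all of them equal to $\eta$.

\subsection{Two estimates of the noise}\label{noise}

The observer's record is the probability distribution on transitions defined by
\begin{equation}\label{U}
U^{(1)}=\mu,\qquad U^{(t+1)}=(1-\eta)U^{(t)}+\eta\one_{y^{(t)}}.
\end{equation}
Let $D^{(t)}=U^{(t)}-\mu$. Call an interval of iterations \emph{$\beta$-typical}
if $\|D^{(t)}\|_1\le\beta$ throughout it.

\begin{lemma}\label{typical}
Fix $\beta,K>0$. As $\eta\to0$, the probability that a given interval of length at
most $K/\eta$ is $\beta$-typical tends to one, uniformly over such intervals.
\end{lemma}

\begin{proof}
One iteration moves $D$ by at most $2\eta$ in $\|\cdot\|_1$. Let
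$m=\lfloor\eta^{-1/2}\rfloor$ and $b=\alpha_m+2\eta m$. By \eqref{ergodic},
$b\to0$ as $\eta\to0$. Summing \eqref{U} over $m$ iterations gives
\[
D^{(t+m)}=(1-\eta m)D^{(t)}
+\eta\sum_{\tau=t}^{t+m-1}\big(\one_{y^{(\tau)}}-\mu\big)
-\eta\sum_{\tau=t}^{t+m-1}\big(D^{(\tau)}-D^{(t)}\big),
\]
so $\E\|D^{(t+m)}\|_1\le(1-\eta m)\E\|D^{(t)}\|_1+\eta mb$. Since
$\|D^{(t)}\|_1\le2\eta m\le b$ for $t\le m$, induction gives
$\E\|D^{(t)}\|_1\le b$ for all $t$.

Cut the interval into $\lceil4K/\beta\rceil$ pieces of length at most
$\beta/(4\eta)$. Within a piece $D$ moves by at most $\beta/2$, so it suffices to
have $\|D\|_1\le\beta/2$ at one chosen iteration of each. By Markov's inequality
this fails with probability at most $\lceil4K/\beta\rceil\cdot2b/\beta$.
\end{proof}

Let $\bar\theta^{(t)}$ be the weights produced by \eqref{sarsa}, from the same
start and with the same trajectory and partitions, when each $R^{(t)}$ is
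replaced by its mean $r(z^{(t)})$.

\begin{lemma}\label{rewards}
For all $t$ we have $\|\bar\theta^{(t)}\|_\infty\le W$ and
$\E\|\theta^{(t)}-\bar\theta^{(t)}\|_\infty^2\le XA\eta\delta_R/(1-\gamma)$.
\end{lemma}

\begin{proof}
The first claim follows by induction from $\Rm+\gamma W\le W$. For the second,
condition on the trajectory, which determines every partition. The difference
$\theta-\bar\theta$ starts at zero and obeys \eqref{sarsa} with independent
centred rewards of variance at most $\delta_R$. Suppose all its coordinates have
second moment at most $v=\eta\delta_R/(1-\gamma)$. Then the updated coordinate
has second moment at most
\[
(1-\eta+\eta\gamma)^2v+\eta^2\delta_R\le\big(1-\eta(1-\gamma)\big)v+\eta^2\delta_R=v.
\]
Now induct, and sum over the $XA$ coordinates.
\end{proof}

\subsection{Convergence properties of PASA}

Fix a set of states $\I$ and put $h=\psi(\I)$.

\begin{definition}
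Let $N(\I)$ be the number of splittable sets which meet $\I$ and which arise from
a base cell by zero or more halvings.
\end{definition}

Each state lies in at most $\lceil\log_2S\rceil$ such sets, so
$N(\I)\le|\I|\lceil\log_2S\rceil$. We call $\vartheta$ \emph{admissible} if
\[
0<\vartheta<\min_{s\in\I}\psi(s)-(1-h)
\]
and $\vartheta$ is not one of the finitely many \emph{differences}
$\psi(C)-\psi(C')$, where $C$ and $C'$ are sets of states.

\begin{proposition}\label{pasa}
Let $\vartheta$ be admissible and more than $4\beta$ away from every difference,
and let $\ell\in\mathbb N$ satisfy $X(1-\eta)^\ell\le\beta$. Suppose that
$[t_0,t]$ is $\beta$-typical and $t\ge t_0+n(\ell+\nu)$. Then $\rho$ is constant
on $[t_0+n(\ell+\nu),t]$. If $n\ge N(\I)$, each state of $\I$ is alone in its
cell during that time.
\end{proposition}

\begin{proof}
Put $t_k=t_0+k(\ell+\nu)$, and suppose that $\rho_1,\dots,\rho_{k-1}$ are
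constant on $[t_{k-1},t]$. Then so are $\Xi_{k-1}$ and the sets
$\bar{\mathcal X}_j$ for $j<X_0+k$. Write $U(C)$ for the mass which $U$ gives to
transitions starting in $C$. By \eqref{ubar} and \eqref{U}, the numbers
$\bar u_j$ and $U(\bar{\mathcal X}_j)$ lie in $[0,1]$ and obey the same
recursion. After $\ell$ iterations they therefore differ by at most
$(1-\eta)^\ell$. Hence, at stage $k$ of any sweep in $[t_{k-1}+\ell,t]$, each
$u_j$ is within $X(1-\eta)^\ell+\beta\le2\beta$ of the $\psi$-mass of cell $j$.

If $\Xi_{k-1}$ has no splittable cell, $\rho_k$ does not change. Otherwise let
\[
g=\max\{\psi(C):C\in\Xi_{k-1}\text{ splittable}\}
-\psi(\text{cell }\rho_k)\,I_{\{\text{cell $\rho_k$ is splittable}\}}.
\]
This is a difference, and it is within $4\beta$ of the left side of \eqref{rule}.
So these sweeps replace $\rho_k$ exactly when $g>\vartheta$. After a replacement
$g\le4\beta$, and $4\beta<\vartheta$ because $0$ is a difference. Thus the first
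such sweep leaves $g\le\vartheta$, and the later ones do not change $\rho_k$.
This shows that $\rho_k$ is constant on $[t_k,t]$, and completes the induction.

Suppose finally that a splittable cell of $\Xi_n$ meets $\I$. Then every
$\Xi_{k-1}$ has such a cell, and its mass exceeds $1-h+\vartheta$. Since
$g\le\vartheta$, the cell halved at stage $k$ is splittable and has mass greater
than $1-h$, so it too meets $\I$. The $n$ halved cells and the surviving cell are
distinct, whence $N(\I)\ge n+1$.
\end{proof}

\subsection{Convergence properties of SARSA}

Fix a labelled partition. Call an index $i$ \emph{active} if $i=[z]$ for some $z$
with $\mu(z)>0$, and let $\|\cdot\|_*$ be the maximum norm over active indices.
For active $i$ define
\[
B(\theta)_i=\E_\mu\big(r(z)+\gamma\theta_{[z']}\,\big|\,[z]=i\big).
\]
Only active weights occur on the right, because the two marginals of $\mu$ agree.
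The map $B$ is a $\gamma$-contraction in $\|\cdot\|_*$ and preserves the ball of
radius $V$. It therefore has a unique fixed point $\theta^*$, and
$\|\theta^*\|_*\le V$. Let
\[
c=(1-\gamma)\min\{\mu(z):\mu(z)>0\},
\]
which does not depend on the partition.

\begin{proposition}\label{td}
Suppose that $[t-\ell,t]$ is $\beta$-typical, that the labelled partition is
constant on it, and that $(1-c\eta)^\ell\le\beta$. Then
$\|\bar\theta^{(t)}-\theta^*\|_*\le16W\beta/c$.
\end{proposition}

\begin{proof}
For a signed measure $\sigma$ on transitions, let
\[
G(\theta,\sigma)_i=\sum_{(z,z'):\,[z]=i}\sigma(z,z')
\big(r(z)+\gamma\theta_{[z']}-\theta_i\big).
\]
This is linear in $\sigma$. In the maximum norm it is $2\|\sigma\|_1$-Lipschitz
in $\theta$, and it is at most $2W\|\sigma\|_1$ when $\|\theta\|_\infty\le W$.
Put $H(\theta)=\theta+\eta G(\theta,\mu)$. At an active index of $\mu$-mass $p$
we have $H(\theta)_i=(1-\eta p)\theta_i+\eta pB(\theta)_i$. Consequently
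\begin{equation}\label{contract}
\|H(\theta)-\theta^*\|_*\le(1-c\eta)\|\theta-\theta^*\|_*.
\end{equation}

For $t-\ell\le\tau<t$, equations \eqref{sarsa} and \eqref{U} read
\[
\bar\theta^{(\tau+1)}=\bar\theta^{(\tau)}
+G\big(\bar\theta^{(\tau)},\eta\one_{y^{(\tau)}}\big),\qquad
\eta\one_{y^{(\tau)}}=\eta\mu+\eta D^{(\tau)}+D^{(\tau+1)}-D^{(\tau)}.
\]
On $[t-\ell,t]$ define the corrected iterate
$x^{(\tau)}=\bar\theta^{(\tau)}-G(\bar\theta^{(\tau)},D^{(\tau)})$, which is
within $2W\beta$ of $\bar\theta^{(\tau)}$. Substitution gives
\begin{align*}
x^{(\tau+1)}-H(x^{(\tau)})
={}&\eta\big(G(\bar\theta^{(\tau)},\mu)-G(x^{(\tau)},\mu)\big)
+\eta G(\bar\theta^{(\tau)},D^{(\tau)})\\
&+\big(G(\bar\theta^{(\tau)},D^{(\tau+1)})-G(\bar\theta^{(\tau+1)},D^{(\tau+1)})\big).
\end{align*}
One iteration moves $\bar\theta$ by at most $2W\eta$, so the three terms have
norm at most $4W\beta\eta$, $2W\beta\eta$ and $4W\beta\eta$. Iterating
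\eqref{contract} now yields
\[
\|\bar\theta^{(t)}-\theta^*\|_*
\le2W\beta+(1-c\eta)^\ell(2W+2W\beta)+\frac{10W\beta}{c}\le\frac{16W\beta}{c}.
\qedhere
\]
\end{proof}

\subsection{Value function error given fixed $\pi$}\label{error}

\begin{definition}
Let $\delta_\I$ be the largest probability, over $s\in\I$, of leaving $\I$ in one
step from $s$ under $\pi$. Let $\delta_P$ be the least $\delta$ for which
$P=(1-\delta)P_1+\delta P_2$, where $P_1$ and $P_2$ are transition functions and
$P_1$ is deterministic. Define $\delta_\pi$ in the same way for $\pi$, and put
$\lambda=(1-\delta_P)(1-\delta_\pi)$.
\end{definition}

\begin{theorem}\label{main}
Let $\I$ be a set of states with $\min_{s\in\I}\psi(s)>1-h$, so that admissible
thresholds exist. Assume that:
\begin{enumerate}
\item[(a)] $X-X_0\ge N(\I)$;
\item[(b)] if a pair has $w(s,a)>0$ and $\pi(a|s)=0$, then $s\notin\I$ and
$\|\theta^{(1)}\|_\infty\le V$.
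\end{enumerate}
Take any admissible $\vartheta$ and any $\varepsilon_1,\varepsilon_2>0$. For
every sufficiently small $\eta=\varsigma$ there is a $T$ such that, for each
$t\ge T$, the estimate $\hat Q^{(t)}$ of SARSA-P satisfies all of the following
with probability at least $1-\varepsilon_2$:
\begin{align}
\MSE&\le4\Big(1-h+\frac{\delta_\I^2\gamma^4}{(1-\gamma+\gamma\delta_\I)^2}\Big)V^2
+\varepsilon_1,\label{bMSE}\\
L&\le4(1-h)V^2+\varepsilon_1,\label{bL}\\
\tilde L&\le\big(4(1-h)+\gamma^2(1+2\lambda-3\lambda^2)\big)V^2+\delta_R
+\varepsilon_1.\label{bLt}
\end{align}
\end{theorem}

\begin{proof}
\emph{Reduction to the fixed point.} Take $\beta\in(0,1)$ small enough for
Proposition~\ref{pasa}, and set
\[
\ell=\Big\lceil\frac{\ln(X/\beta)}{c\eta}\Big\rceil,\qquad T=X(\ell+\nu)+1.
\]
Then $X(1-c\eta)^\ell\le\beta$, and $T\le K/\eta$ for a constant $K$ independent
of $\eta$. By Lemmas~\ref{typical} and~\ref{rewards}, if $\eta$ is small and
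$t\ge T$, then with probability at least $1-\varepsilon_2$ the interval
$[t-X(\ell+\nu),t]$ is $\beta$-typical and
$\|\theta^{(t)}-\bar\theta^{(t)}\|_\infty\le\beta$. We work on this event.

Since $n<X$, Proposition~\ref{pasa} shows that the labelled partition is constant
on $[t-\ell,t]$ and isolates every state of $\I$. Let $q(z)=\theta^*_{[z]}$ if
$[z]$ is active, and $q(z)=\bar\theta^{(t)}_{[z]}$ otherwise. Then $|q|\le W$,
and Proposition~\ref{td} gives $\|\hat Q^{(t)}-q\|_\infty\le\beta+16W\beta/c$.
The scores are quadratic polynomials in the estimate, so they are uniformly
continuous on bounded sets. If $\beta$ was chosen small enough, it therefore
suffices to prove the three bounds for $q$ with $\varepsilon_1=0$.

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ which averages over pairs
with the same index. On the pairs with $\mu(z)>0$, the equation
$B(\theta^*)=\theta^*$ says that $q=\Pi T^\pi q$. Moreover $\Pi$ leaves unchanged
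the values at those pairs with $s\in\I$.

\emph{The bound on $L$.} Let $w(z)>0$. We have $|q|\le V$ at $z$ and at all its
possible successors: either $\mu(z)>0$ and all these indices are active, or (b)
gives $W=V$. Hence $|T^\pi q(z)-q(z)|\le\Rm+\gamma V+V=2V$. If $s\in\I$, then
$\mu(z)>0$ by (b), and so $T^\pi q(z)=q(z)$. The remaining pairs have total
weight at most $1-h$. This proves \eqref{bL}.

\emph{The bound on $\tilde L$.} The distribution of $z'$ given $z$ is a mixture
which gives weight $\lambda$ to a single pair $z''$. So, when $w(z)>0$,
\begin{align*}
\Var\big(q(z')\,|\,z\big)&\le\E\big((q(z')-\lambda q(z''))^2\,\big|\,z\big)\\
&\le\big(\lambda(1-\lambda)^2+(1-\lambda)(1+\lambda)^2\big)V^2
=(1+2\lambda-3\lambda^2)V^2.
\end{align*}
With \eqref{Ltilde} and the bound on $L$, this proves \eqref{bLt}.

\emph{The bound on $\MSE$.} Only pairs with $\mu(z)>0$ are involved. Put $e=Q-q$
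and $\bar e(s)=\sum_a\pi(a|s)e(s,a)$, so that $|e|,|\bar e|\le2V$. Subtracting
$q=\Pi T^\pi q$ from $\Pi Q=\Pi T^\pi Q$ gives
\begin{equation}\label{proj}
\Pi e=\gamma\Pi f,\qquad\text{where }f(z)=\E(\bar e(s')\,|\,z).
\end{equation}
In particular $\bar e(s)=\gamma\E(\bar e(s')\,|\,s)$ for $s\in\I$. Thus
$M=\max_{s\in\I}|\bar e(s)|$ satisfies
$M\le\gamma\big((1-\delta_\I)M+2V\delta_\I\big)$, that is,
\begin{equation}\label{M}
M\le\frac{2V\gamma\delta_\I}{1-\gamma+\gamma\delta_\I}.
\end{equation}

Write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\|\cdot\|_o$ for the same norm
summed only over pairs with $s\notin\I$. By \eqref{proj}, Jensen's inequality and
the stationarity of $\psi$,
\[
\|\Pi e\|^2\le\gamma^2\sum_s\psi(s)\bar e(s)^2\le\gamma^2M^2+\|e\|_o^2.
\]
The function $e-\Pi e=Q-\Pi Q$ vanishes on $\I$. Call its squared norm $v$. The
complement of $\I$ is a union of cells, so Pythagoras' theorem for $\Pi$ holds in
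both norms. Therefore
\begin{align*}
\MSE(q)=v+\|\Pi e\|^2&\le\gamma^2M^2+v+\|e\|_o^2\\
&=\gamma^2M^2+2v+\|\Pi Q-q\|_o^2\\
&\le\gamma^2M^2+2v+2\|\Pi Q\|_o^2+2\|q\|_o^2\\
&=\gamma^2M^2+2\|Q\|_o^2+2\|q\|_o^2\;\le\;\gamma^2M^2+4(1-h)V^2.
\end{align*}
Together with \eqref{M}, this proves \eqref{bMSE}.
\end{proof}

We now compare Theorem~\ref{main} with the printed statement. The latter assumes
$X\ge|\I|\lceil\log_2S\rceil$ in place of (a), and omits (b). It asserts that some
$\eta$, $\vartheta$, $T$ and vector $\varsigma$ achieve \eqref{bL}, \eqref{bLt}
and
\begin{equation}\label{printed}
\MSE\le\Big(4(1-h)+2\delta_\I+\frac{2\delta_\I^2\gamma^2}{1-\gamma}
+\frac{2\delta_\I^2\gamma^4}{(1-\gamma)^2}\Big)V^2+\varepsilon_1.
\end{equation}

Condition (a) holds for every choice of base cells once
$X-X_0\ge|\I|\lceil\log_2S\rceil$. It also follows from the printed condition
when $X_0=1$ and $|\I|\ge2$. In that case the bound
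$N(\I)\le|\I|\lceil\log_2S\rceil$ counts the base cell more than once, and so is
strict.

Condition (b) is vacuous if $\tilde w=\pi$, or if $\pi$ gives every action
positive probability. In particular it places no restriction on the bound for
$\MSE$.

Inequality \eqref{bMSE} always implies \eqref{printed} with the last coefficient
raised from $2$ to $4$, even if the two middle terms are deleted. It implies
\eqref{printed} itself when $\gamma\le0.9$. To see this, put
$\xi=\gamma\delta_\I/(1-\gamma)$ and note that
$2\xi/(1+\xi)^2-\xi\le\xi(1-2\xi)/(1+2\xi)\le1/8$. It follows that
\[
\frac{4\gamma^2\xi^2}{(1+\xi)^2}-2\gamma^2\xi^2\le\frac{\gamma^2\xi}{4}
=\frac{\gamma^3\delta_\I}{4(1-\gamma)}\le2\delta_\I .
\]

\subsection{Examples showing that the repairs are needed}\label{examples}

Each instance below meets the printed hypotheses and violates a printed
conclusion, whatever the values of $\eta$, $\varsigma$, $\vartheta$ and $T$.
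Rewards are deterministic and initial weights are zero.

\begin{example}[Too few splits]\label{ex1}
Take $S=8$, $A=1$, $\gamma=0$, $\tilde w=1$ and $X=6$. The base cells are
$\{s_1,\dots,s_4\}$ and four singletons. The agent alternates between $s_1$ and
$s_2$, with rewards $1$ and $-1$, and all other states lead to $s_1$. For
$\I=\{s_1,s_2\}$, all three printed bounds equal $\varepsilon_1$. The one
available split cannot separate $s_1$ from $s_2$, so all three scores are at
least $1$.

A single base cell does not rescue the printed condition when $|\I|=1$. Take
$S=4$, $A=2$, $\gamma=0$, $X_0=1$ and $X=2$, so that $s_1$ and $s_2$ always share
a cell. Every transition leads to $s_1$ with probability $0.9$ and otherwise to
$s_2$, and the reward is $1$ at $s_1$ and $-1$ elsewhere. Let
$\pi(a_2|s_1)=1/9$, $\pi(a_2|s_2)=1$, $\tilde w(s_1,a_2)=1$ and $\I=\{s_1\}$, and
start at $s_2$. The shared weight for $a_2$ receives the reward $-1$ followed by
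independent symmetric signs. It is therefore nonpositive with probability at
least $1/2$. In that case $L\ge0.9$, whereas the printed bound is
$0.4+\varepsilon_1$.
\end{example}

\begin{example}[An action never taken]\label{ex2}
Take $S=A=X=2$, $X_0=1$ and $\gamma=0$. All transitions lead to $s_1$, all
rewards are $1$, and the policy always chooses $a_1$. Let $\I=\{s_1\}$ and
$\tilde w(s_1,a_2)=1$. The weights for $a_2$ never move, so $L=\tilde L=1$,
whereas both printed bounds equal $\varepsilon_1$. Since such weights keep their
initial values, no bound covering them can hold for arbitrary initial weights
either.
\end{example}

\begin{example}[A shared corridor]\label{ex3}
Let $\I$ consist of two states, with values close to $V$ and $-V$. From each, the
agent occasionally walks along a corridor and returns to the state it left. The
two states use the corridor in opposite directions, and the cells record position
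but not direction. To SARSA the motion in the corridor looks like a symmetric
random walk, which usually comes out at the end where it went in. That end leads
to the \emph{other} state of $\I$. The error on entering the corridor is thus
nearly $2V$, the largest possible. Appendix~\ref{corridor} shows that
\eqref{printed} fails here, and that it still fails if its last coefficient is
replaced by any number below $4$.
\end{example}

\section{Conclusion}

The error bounds for SARSA-P rest on two facts. An exponentially weighted record
of the transitions stays near their stationary distribution, and while it does so
both the partition and the weights settle for deterministic reasons. No
separation of time scales is required. We have treated one finite environment and
a fixed policy. The extensions in \citet{BR} to families of environments and to
continuous state spaces are outside our scope.

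\appendix
\section{Details of Example~\ref{ex3}}\label{corridor}

\paragraph{The instance.}
Fix an integer $J\ge2$ and a number $\kappa>0$. Let $\gamma$ be close to $1$, and
put $\delta=\kappa(1-\gamma)$. There is one action. The set $\I=\{p_+,p_-\}$ has
rewards $\pm1$, and all other rewards are zero, so $V=1/(1-\gamma)$. From $p_\pm$
the agent moves to $p_\mp$ with probability $(1-\gamma)^2$, enters the corridor
with probability $\delta$, and otherwise stays where it is. The two routes
through the corridor are deterministic:
\[
p_+\to(1,+)\to\dots\to(J,+)\to p_+,\qquad
p_-\to(J,-)\to\dots\to(1,-)\to p_-.
\]
The agent starts at $p_+$. There are also $2J$ padding states, which lead to
$p_+$ and are never entered.

The base cells are $\{p_+\}$, $\{p_-\}$ and, for each $i$, an interval consisting
of $(i,+)$, $(i,-)$ and then two padding states. Take $X=X_0+1=J+3$. The single
split can only detach two padding states. So the labels of the visited states
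never change, whatever $\varsigma$ and $\vartheta$ may be.

We have $\delta_\I=\delta$, $h=1/(1+J\delta)$ and $\psi(p_\pm)=h/2$. Also
$X\ge2\lceil\log_2(4J+2)\rceil$ for $J=7$ and for all large $J$. For such $J$,
and $\gamma$ near $1$, the printed hypotheses hold, as do those of
Theorem~\ref{main}.

\paragraph{The error at the fixed point.}
The Bellman equation gives
\[
Q(p_\pm)=\frac{\pm1}{1-\gamma+2\gamma(1-\gamma)^2+\gamma\delta(1-\gamma^J)},
\]
so $Q(p_+)/V\to1$ as $\gamma\to1$. By symmetry the fixed point has
$q(p_\pm)=\pm d$ for some $d$. Its value $q_i$ on the $i$th corridor cell
satisfies $q_i=\gamma(q_{i-1}+q_{i+1})/2$, with $q_0=-d$ and $q_{J+1}=d$. Hence
$q_1=-kd$, where $k\to(J-1)/(J+1)$ as $\gamma\to1$. The equation at $p_+$ then
gives
\[
d=\frac{1}{1-\gamma+2\gamma(1-\gamma)^2+\gamma\delta(1+k)}.
\]
Put $b=2J/(J+1)$. As $\gamma\to1$,
\[
\frac{\MSE(q)}{V^2}\longrightarrow\Big(\frac{b\kappa}{1+b\kappa}\Big)^2,
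\]
while the bracket in \eqref{printed} tends to $2\kappa^2$. For $J=7$ and
$\kappa=1/10$ these limits are $(7/47)^2>0.022$ and $0.02$. Fix $\gamma$ so close
to $1$ that, with $\varepsilon_1=V^2/1000$, both $\MSE(q)$ and $h(Q(p_+)-1)^2$
strictly exceed the right side of \eqref{printed}.

\paragraph{No step size avoids the failure.}
Since the labels of visited states are fixed, Lemma~\ref{typical} and
Proposition~\ref{td} apply. They provide $\eta_0>0$ such that, for
$\eta\le\eta_0$ and all large $t$, inequality \eqref{printed} fails with
probability at least $1/2$.

Now let $\eta\in[\eta_0,1]$. All weights lie in $[-V,V]$. Suppose that the agent
alternates between $p_+$ and $p_-$. Every two iterations then multiply the
distance of their weights from $\pm1/(1+\gamma)$, in the maximum norm, by at most
$1-\eta_0(1-\gamma)$. So there is an $m$, independent of $\eta$, such that $2m$
consecutive switches leave both weights in $[-1,1]$. At that moment
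$\MSE\ge h(Q(p_+)-1)^2$. The chain is aperiodic and $h>1/2$, so for large $t$ the
last $2m$ transitions are all switches with probability at least
$(1-\gamma)^{4m}/2$.

For $\varepsilon_2<(1-\gamma)^{4m}/2$, therefore, no choice of parameters
achieves \eqref{printed}. Finally, $(b/(1+b\kappa))^2\to4$ as $J\to\infty$ and
$\kappa\to0$. The same argument thus rules out every coefficient below $4$ in the
last term of \eqref{printed}, whatever constants multiply the other three terms.

\end{document}
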